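# Faithful Feature Maps Made of Boxes: A "PAC" Algorithm in Two Dimensions, and Impossibility in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laird and Gamble defined a feature map as a partition into nearly equiprobable regions whose adjacencies contain a prescribed graph, and they proposed learning maps onto grids with axis-parallel boxes as regions. We determine when this can be done for every distribution without destroying the topology. For a two-dimensional grid it always can. We give a polynomial-time algorithm under which grid neighbors touch and touching regions are at worst diagonal neighbors. The probabilities of its regions have exactly the law of one-dimensional order-statistic spacings, and it can run with a constant number of stored points per region. For grids of dimension three or more it cannot be done. There are distributions for which every box map brings into contact two regions whose labels differ by a constant fraction of the side of the grid.

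**Keywords.** Topological feature map, PAC-learning, floorplan, statistically equivalent blocks.

## 1. Introduction

### 1.1. The algorithm of Laird and Gamble

The maps of Kohonen (1982) are meant to divide a sample space into equally likely regions arranged like the nodes of a grid. Laird and Gamble (1991) made both requirements precise and solved the one-dimensional problem by estimating quantiles. In the plane they work in stages: the first coordinate is cut into equiprobable strips, and each strip is then cut along the second. They suggested that an algorithm with statistical guarantees could treat all coordinates in one stage.

The staged construction equalizes the probabilities, but it can lose the grid. Take the uniform distribution on the diagonal of a square and ask for a $3\times3$ map. Every cut in the first strip lies below every cut in the second. Each contact between these strips therefore involves the top region of the first or the bottom region of the second. Deleting those two regions separates the other seven into groups of two and five. Deleting two nodes of the $3\times3$ grid can only cut off a corner. So the output is not a feature map under any labeling.

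We ask whether correct maps made of boxes exist for all distributions, and whether they can be learned.

### 1.2. Faithful feature maps: A definition

Let $X=\{1,\dots,N\}^d$, with $d\ge2$, carry an unknown distribution $\mathbf p$, from which we draw independent observations. Two disjoint subsets of $X$ *touch* if they contain points at Euclidean distance one. Let $M$ be a graph with $h\ge2$ nodes, and let $0<\epsilon<1/h$ and $0<\delta<1$.

Following Laird and Gamble, a *feature map* onto $M$ is a partition of $X$ into $h$ regions, labeled by the nodes of $M$, such that

- each region has probability $1/h\pm\epsilon$; and
- adjacent nodes label regions that touch.

It is a *box map* if each region is a product of intervals. An algorithm must find such a map with probability at least $1-\delta$.

Preserving topology also requires that nearby inputs receive nearby labels (Martinetz & Schulten, 1994). When $M$ is a grid, we define the *stretch* of a map as the largest $\ell_\infty$ distance between the labels of two touching regions. A map of stretch one is *faithful*.

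As in the one-dimensional problem, heavy atoms must be excluded.

**Mappability Condition:** *No coordinate takes any one value with probability greater than $\epsilon/12$.*

### 1.3. Summary of the results

Our main result is a dichotomy.

- **Two-dimensional grids (Theorem 8).** Every mappable distribution has a faithful box map. One can be learned from $m=O(\log(h/\delta)/(h\epsilon^2))$ observations in time $O(hm\log m)$, with both coordinates fitted together. An incremental version stores $O(h)$ words and reads $O(m^2)$ observations on average.
- **Grids of side $n$ and dimension $k\ge3$ (Theorems 11 and 12).** For every $d$ there are mappable distributions on which all box maps have stretch greater than $n/101$. For fixed $d$ and $k$, some region must also touch $\Omega(n^{k-2})$ others. This order is attained when $d\ge4$.

The closest earlier work concerns dissections of a rectangle. These can be adjusted to have prescribed areas (Wimer, Koren & Cederbaum, 1988; Eppstein et al., 2012; Abrams & Kenyon, 2017), and so can grids of convex quadrilaterals (Evans et al., 2018). Felsner (2014) extended the first result to positive densities. He deduced that a dissection can be drawn with one given point on each segment, as conjectured by Ackerman, Barequet and Pinter (2006). His theorem and our Lemma 7 already imply that faithful maps exist for positive densities. His method is an iteration for which we know no polynomial bound, and we do not use it.

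Our statistical guarantee extends the *statistically equivalent blocks* of Wald (1943) and Tukey (1947). Their blocks are produced by successive cuts, whereas ours in general cannot be.

## 2. The Moving-Wall algorithm

A *floorplan* is a dissection of a rectangle, the *frame*, into $h$ rectangular *rooms*, no four of which meet at a point. Its *walls* are the maximal interior segments. A *layout* of the floorplan assigns new coordinates to the walls so that every room keeps positive width and height.

**Lemma 1.** *In every layout the rooms tile the frame. Each wall is lined on each side by the same rooms, in the same order, as in the floorplan. Different walls have disjoint relative interiors, and rooms that share a boundary segment line opposite sides of one wall.*

*Proof.* Let $H_{a,c}$ be the indicator of $\{x>a,\ y>c\}$. The indicator of the room $(a,b]\times(c,e]$ is $H_{a,c}-H_{a,e}-H_{b,c}+H_{b,e}$. Each T-junction of the floorplan is a corner of two rooms, whose terms there have opposite signs and involve the same two coordinates. The sum over all rooms is therefore the indicator of the frame, whatever the coordinates.

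Along one side of a wall, each room begins at the perpendicular wall where the previous room ends. So the same rooms line the wall, and they cover a neighborhood of its relative interior. Two parallel walls with a common interior point would thus be the same side of one room. Two crossing walls would form a corner of four rooms, which no pair of walls does in the floorplan. □

Let $A$ be the lower left room and $B$ the upper right room. If $h\ge2$, exactly one wall ends at the lower left corner of $B$, and it is a whole side of $B$. Sliding it to the frame *deletes* $B$ and leaves a floorplan with one room and one wall fewer (Hong et al., 2000). In particular there are $h-1$ walls.

### 2.1. Fitting a floorplan to a sample

Let $P$ be a set of $m$ points inside the frame, no two with a common abscissa or ordinate. Only their order matters, so we take the coordinates to be $1,\dots,m$ and the frame to be $[0,m+1]^2$.

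A point of $P$ in the relative interior of a wall is the *pin* of that wall. We consider layouts in which all walls are pinned, except possibly one *free* wall whose coordinate lies in $\mathbb Z+\frac12$. By Lemma 1 different walls have different pins, so parallel walls have different coordinates. Hence all junctions are T-junctions, each pin lies on exactly two rooms, and every other point is an *inner point* of a room.

The *pin graph* has the rooms as nodes and the pins as edges. The *count* $\nu_R$ is the number of inner points of $R$. We distinguish two kinds of layout.

- A layout is *tight* if all walls are pinned and the pin graph is a tree.
- It is a *state* if one wall is free and the pin graph consists of two trees, one containing $A$ and the other $B$.

**Lemma 2.** *In a state, all rooms on one side of the free wall belong to the tree of $A$, and all rooms on the other side belong to the tree of $B$.*

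*Proof.* Color the rooms by tree. Three rooms meet at an interior junction, so the boundary between the colors has degree zero or two there. Both colors occur along the frame. The boundary therefore contains a path from the frame to the frame, with one color always on its left. This path contains no pin.

Divide the path into its $r$ maximal straight pieces, each contained in a wall. A wall ends at each end of the path, and one of the two walls ends at each of the $r-1$ turns. So $r+1$ ends of pieces are ends of their walls, and some piece is an entire wall. Having no pin, it is the free wall. □

We can thus speak of moving the free wall *toward* $T$, for $T\in\{A,B\}$. The rooms that line it on the side of $T$'s tree are *ahead* of it, and those on the other side are *behind* it. Root that tree at $T$. A room of the tree *owns* its inner points and the pin joining it to its parent.

```
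Algorithm 1 (One step toward T)
Input: a state with free wall s.
Procedure:
  1. Let c be the next integer coordinate ahead of s.
     If c = 0 or c = m+1, stop ("exit").
  2. Let p be the point of P with that coordinate.
     If no room ahead of s owns p, advance s by 1 ("skip").
  3. Otherwise let C own p, and advance s by 1/2 ("catch").
     3.1 If C = T, stop.
     3.2 Else let q be the pin joining C to its parent. Move the
         wall t of q by 1/2 away from C. Now t is the free wall.
```
*Figure 1.* The basic step.

**Lemma 3.** *A step that does not stop yields a state with the same counts, and a step toward the other corner undoes it. Repeated steps toward $T$ stop, and the moving wall meets a point in at most $h$ of them. An exit occurs only if $\nu_T=0$ and $T$ is the only room ahead.*

*Proof.* Let $T'$ be the other corner room. Suppose that $s$ is vertical and moves right from $c-\frac12$; the other directions are alike. A point other than $p$ and $q$ keeps its order relative to every wall coordinate, so its status does not change.

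Call a room ahead *thin* if its width is $\frac12$. A thin room has no inner point, and its only possible pin is $p$, on its far side. At an exit all rooms ahead are thin and have no pins, so $T$ is the only one and $\nu_T=0$. Now suppose there is no exit. If $T$ is ahead, its far side is on the frame, so it is not thin. Any thin room therefore has a parent, and owns $p$.

*Skips.* No room is thin, so the move gives a layout. If $s$ does not meet $p$, nothing else changes, and the reverse step is also a skip.

If $s$ meets $p$, then $p$ is a pin on the top or bottom of a room ahead, and its owner $C$ is not ahead. So $p$ lies on a wall where $s$ ends, and $C$ lies beyond that wall. After the move, $p$ joins $C$ to a room behind $s$. By Lemma 2 the subtree of $C$ has passed to the tree of $T'$, and we have a state. With that tree rooted at $T'$, the owner of $p$ is again $C$, which does not line $s$. The reverse step is therefore a skip.

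*Catches with $C\ne T$.* All widths and heights stay positive. Indeed, the only possible thin room is $C$, and in that case $t$ is its far side and moves outward. The rooms that $t$ moves into had integer extent in the direction of the move.

Afterward $p$ lies in the relative interior of the left side of $C$, so it pins $s$ and joins $C$ to a room behind $s$. If $q\ne p$, then $q$ replaces $p$ as an inner point of $C$. The counts are unchanged, and the subtree of $C$ has again passed to the tree of $T'$.

In the new state, $C$ is ahead of $t$ for a step toward $T'$. It owns $q$, and its parent pin is $p$. So that step catches $q$ and returns $s$ to $c-\frac12$.

Finally, every step that meets a point either stops or shrinks the tree of $T$. The other steps advance a single wall in a fixed direction. □

The next proof follows reversible paths, in the manner of Lemke and Howson (1964). Write $e_R$ for the unit vector of room $R$.

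**Lemma 4.** *For every floorplan $F$ and all nonnegative integers $\nu_R$ with sum $m-h+1$, exactly one tight layout has counts $\nu$.*

*Proof.* This is trivial for $h=1$. Otherwise consider the states with counts $\nu+e_A$. By Lemma 3 they form disjoint paths. Each path has an $A$-end, where the step toward $A$ stops, and a $B$-end.

If $T$ has a positive count, a $T$-end is a catch by $T$. The catch joins the two trees, giving a tight layout with counts $\nu+e_A-e_T$. This correspondence is a bijection. Its inverse, a *release*, takes the first pin on the tree path from $T$ to the other corner room and moves its wall by $\frac12$ away from $T$.

Thus the $A$-ends correspond to the tight layouts of $(F,\nu)$. For the $B$-ends there are two cases.

1. If $\nu_B>0$, they correspond to the tight layouts of $(F,\nu+e_A-e_B)$.
2. If $\nu_B=0$, they are exits. The free wall is then a whole side of $B$, at distance $\frac12$ from the frame, and $B$ has no pins. Deleting $B$ gives a tight layout of the smaller floorplan with counts $\nu+e_A$. Conversely, $B$ can be inserted in this position into any such layout.

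In both cases the paths give a bijection with a problem in which $\nu_A$ is larger by one. After at most $m$ reductions only one room remains. □

Reading the reductions backward gives an algorithm. It starts with a single room and performs at most $m$ *rounds*. Each round releases a pin of $B$ or inserts a new $B$, and then steps toward $A$ until it stops. The sequence of floorplans and counts, which we call the *schedule*, does not depend on $P$.

### 2.2. The probabilities of the rooms

Let $\mu$ be a distribution with continuous marginals on a box in $\mathbb R^d$. We fit the floorplan to the first two coordinates and let the rooms span the others.

**Theorem 5.** *Draw $m$ independent points from $\mu$ and form the tight layout with counts $\nu$. Then $(\mu(R))_R$ has the Dirichlet distribution with parameters $(\nu_R+1)_R$. Given the pins, the inner points are independent, with $\nu_R$ of them drawn from $\mu(\cdot\mid R)$ for each $R$.*

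*Proof.* For a set $S$ of $h-1$ points, let $L(S)$ be its tight layout with all counts zero, and let $w_R(S)$ be the probability of $R$ in that layout. The tight layouts of the sample are exactly the layouts $L(S)$ of its $(h-1)$-subsets. By Lemma 4, exactly one subset $S^*$ gives the counts $\nu$.

Sum over the choices of which observations are pins and which fall in each room. For bounded $f$ this gives

$$\mathbb E f(S^*)=\frac{m!}{(h-1)!\prod_R\nu_R!}\ \mathbb E\Big[f(S)\prod_R w_R(S)^{\nu_R}\Big],\tag{1}$$

where $S$ consists of $h-1$ independent points. In each term of the sum, the only condition on a non-pin is that it lie in its assigned room. This proves the last assertion.

Taking $f=1$ in (1), for every $\nu$, determines all mixed moments of $w(S)$. They are the moments of the uniform distribution on the simplex, so $w(S)$ is uniform. By (1) again, $w(S^*)$ has density proportional to $\prod_R w_R^{\nu_R}$. □

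A similar use of moments appears in Campi and Garatti (2008). Note that $\mu(R)$ is $\mathrm{Beta}(\nu_R+1,\,m-\nu_R)$, the law of the $(\nu_R+1)$-st smallest of $m$ uniform variables.

### 2.3. The complete algorithm

Subtract an independent uniform number in $[0,1)$ from each coordinate of each observation. This turns $\mathbf p$ into a distribution $\mu$ with continuous marginals. Put

$$\kappa=\left\lceil\frac{16\ln(4h/\delta)}{(h\epsilon)^2}\right\rceil,\qquad m=h(\kappa+1)-1.\tag{2}$$

The *batch* version draws $m$ points, computes the tight layout with every count equal to $\kappa$, and rounds the wall coordinates up to integers. The *incremental* version is given in Figure 2.

```
Algorithm 2 (Moving-Wall Algorithm, incremental version)
Procedure:
  1. Begin with one room, of count m.
  2. For each round of the schedule:
     2.1 Read observations until every room has received its current
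         count, ignoring those that fall in a room already full.
         Keep only the leftmost, rightmost, lowest and highest
         point of each room.
     2.2 Perform the round on these points and the pins.
     2.3 Forget all points except the new pins.
  3. Round the wall coordinates up to integers.
```
*Figure 2.* The incremental algorithm.

**Theorem 6.** *The two versions have the same output distribution. If the Mappability Condition holds, then with probability at least $1-\delta/2$ the output is a layout in which every room has probability $1/h\pm\epsilon$. The incremental version stores at most $5h$ points and reads at most $10m^2$ observations on average.*

*Proof.* *Equivalence.* During a round, the inner points of a room do not change while it remains in the tree of $A$. If the first point met by the free wall is an inner point, it belongs to such a room and is one of its four extreme points. Discarding the other points therefore does not affect the result.

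Suppose that a round starts with pins distributed as in the batch version. By Theorem 5, these pins and the points received in step 2.1 have the joint law of the batch pins and inner points. So the round also ends with correctly distributed pins.

*Accuracy.* Before rounding, $\mu(R)$ is distributed as the $(\kappa+1)$-st smallest of $m$ uniform variables, and $\kappa\le m/h\le\kappa+1$. The Chernoff bounds for binomial variables with success probabilities $1/h\pm\epsilon/2$ give

$$\Pr\big[\,|\mu(R)-1/h|>\epsilon/2\,\big]\le 2e^{-mh\epsilon^2/16}\le\frac{\delta}{2h}.\tag{3}$$

Rounding changes the probability of a room by at most $\epsilon/12$ per side. If no room deviates as in (3), all final probabilities are $1/h\pm\epsilon$. They are then positive, so the result is a layout.

*Observations.* Let $\tau_R$ be the time needed to fill $R$ in a round. Given $w=\mu(R)$ it is negative binomial, so

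$$\mathbb E[\tau_R^{\,r}\mid w]\le \nu_R(\nu_R+1)\cdots(\nu_R+r-1)\,w^{-r}.$$

For $r\le\nu_R$, the Beta law gives $\mathbb E\,w^{-r}\le m^r(\nu_R-r)!/\nu_R!$. Taking $r=1$ shows that $\mathbb E\tau_R\le m$.

All rooms other than $A$ and the current $B$ have count $\kappa$. For these, taking $r=\kappa$ gives $\mathbb E\tau_R^\kappa\le(4m)^\kappa$. Since $\kappa\ge\log_2h$,

$$\mathbb E\max_R\tau_R\le 2m+4m\,h^{1/\kappa}\le10m.$$

There are at most $m$ rounds. □

## 3. Feature maps using the Moving-Wall algorithm

### 3.1. Two-dimensional grids

Contacts between rooms generally change when walls move. We need a floorplan in which the grid contacts cannot be lost.

Start with an $n_1\times n_2$ array of unit squares. At each interior lattice point $(i,j)$, break the horizontal line if $i+j$ is even and the vertical line if $i+j$ is odd. The lines fall into pieces of length one or two. Displace the pieces sideways by small distinct amounts, keeping their ends on the pieces that they abut. We call the resulting floorplan the *weave*. It is the pattern of the classical Pythagorean tiling.

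```
+----+----------+-------+
| 13 |    23    |  33   |
|    |          +-------+
+----+--+-------+       |
|       |  22   |  32   |
|  12   |       |       |
|       +-------+--+----+
+-------+    21    | 31 |
|  11   |          |    |
+-------+----------+----+
```
*Figure 3.* The $3\times3$ weave.

**Lemma 7.** *In every layout of the weave, grid neighbors touch, and touching rooms have labels at $\ell_\infty$ distance one.*

*Proof.* Each side of a wall is lined by at most two rooms. Two grid neighbors are therefore both first, or both last, along the wall between them. By Lemma 1 they have a common corner at an end of that wall in every layout, so they share a segment. Conversely, touching rooms line one wall, and the labels along a wall lie in a $2\times2$ square. □

Combining this with Theorem 6, and with the accounting in Section 4, gives the first half of the dichotomy.

**Theorem 8.** *Let $M$ be a two-dimensional grid with $h$ nodes, and let $\mathbf p$ satisfy the Mappability Condition. With confidence $1-\delta$, the Moving-Wall algorithm applied to the weave produces a faithful box map onto $M$. The batch version uses $m=O(\log(h/\delta)/(h\epsilon^2))$ observations and $O(hm\log m)$ word operations. The incremental version uses $O(h)$ words and at most $10m^2$ observations on average. A word has $O(\log(Nm/\delta))$ bits.* □

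Slightly more general regions accommodate every planar target.

**Corollary 9.** *For every planar graph $M$ with $h\ge4$ nodes, a feature map whose regions are connected unions of at most four boxes can be learned within the same asymptotic bounds, provided the Mappability Condition holds for $\epsilon/4$.*

*Proof.* Add edges to make $M$ maximal planar. Alam et al. (2013) construct a floorplan in which every wall is a whole side of some room. Its rooms are grouped into connected regions of at most four rooms, whose contacts are the edges of $M$. In such a floorplan, rooms on opposite sides of a wall touch in every layout. Subdivide rooms until each group has four, and apply Theorem 6 with $4h$ rooms and accuracy $\epsilon/4$. □

When $d=2$, connected regions always have a planar contact graph, so no other $M$ is possible.

### 3.2. Grids of three or more dimensions

Identify $x\in X$ with the unit cube $\prod_i(x_i-1,x_i]$. A box map then becomes a partition of a cube into real boxes, which we again call rooms. Two rooms touch when they share a $(d-1)$-dimensional piece of boundary.

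Call $\mathbf p$ *nearly diagonal* if

$$\mathbf p(x_i\le t<x_j)<1/h-\epsilon\quad\text{for all }i,j,t.$$

The uniform distribution on the points $(t,\dots,t)$ is an example. So is its mixture with a small amount of the uniform distribution on $X$. Both are mappable when $N\ge12/\epsilon$.

A partition of a box into rooms is *threaded* if every room has a point $(t,\dots,t)$ in its interior. A room $\prod_i(a_i,b_i]$ with no such point has $b_i\le a_j$ for some $i,j$, and so lies in $\{x_i\le b_i<x_j\}$. Hence **every box map of a nearly diagonal distribution is threaded.**

In a threaded partition, a *wall* is the union of all room facets in one interior hyperplane $x_i=c$. The following lemma is proved in the Appendix.

**Lemma 10.** *Consider a threaded partition with at least two rooms.*

*(i) All rooms lining one side of a wall touch a common room.*

*(ii) The rooms can be grouped into two or more boxes, called blocks, that form a floorplan in some two coordinates and span all the others.*

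Each block is itself threaded, so (ii) can be applied repeatedly, down to single rooms. We call the boxes so obtained, including the whole cube, *nested boxes*. The blocks of any nested box have a planar contact graph.

**Theorem 11.** *Let $k\ge3$, $n\ge2$, and let $\mathbf p$ be nearly diagonal. Whatever the dimension $d$, every box map onto the grid $\{1,\dots,n\}^k$ has stretch greater than $n/101$.*

*Proof.* Suppose that the stretch is $K$ and $n\ge101K$. Identify rooms with their labels, and measure distances between labels in the $\ell_\infty$ norm.

For a nested box $Q$, call a side of $Q$ *internal* if it is not on the boundary of the cube. Let $\partial Q$ be the set of rooms of $Q$ that lie against an internal side. A grid edge leaving $Q$ starts in $\partial Q$, because its ends touch.

By Lemma 10(i), the rooms against one internal side form a set of diameter at most $2K$. If all internal sides are parallel, there are at most two such sets. Otherwise $\partial Q$ has diameter at most $6K$, since nonparallel sides of $Q$ share a corner room. In either case the $i$-th coordinates of $\partial Q$ lie in a set $S_i$ made of two intervals of $6K+1$ integers.

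For $t\notin S_i$, the grid hyperplane $\{v_i=t\}$ is connected and avoids $\partial Q$. It therefore lies wholly inside or wholly outside $Q$. Such hyperplanes exist in every direction, and those of different directions meet. So either all lie inside $Q$, and we call $Q$ *large*, or all lie outside, and we call it *small*.

The labels of a small box lie in $S_1\times\dots\times S_k$. Its rooms are connected by contacts, each of which changes a coordinate by at most $K$. Hence a small box has diameter at most $13K$.

A large box contains every label with $v_1\notin S_1$. There are at least $n-12K-2\ge87K$ such values of $v_1$, in at most three runs, so some run has at least $29K$ values. A large box therefore contains a copy of the $3\times3\times3$ grid $\Lambda$ in which each edge is a straight path of length $14K$. Paths that represent vertex-disjoint edges are at distance at least $14K$.

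The whole cube is large and a single room is not. Choose a large box all of whose blocks are small. Draw the contact graph of its blocks in the plane without crossings, and send each label to its block. The edges of $\Lambda$ become walks, and we obtain a continuous map of $\Lambda$ into the plane.

The graph $\Lambda$ is bipartite with 27 vertices and $54>2\cdot27-4$ edges, so it is not planar. By the Hanani–Tutte theorem (Tutte, 1970), any continuous map of a nonplanar graph into the plane makes two vertex-disjoint edges intersect. The corresponding walks share a block. That block is small, yet contains two labels at distance at least $14K$, a contradiction. □

No map has stretch above $n-1$, so the order of this bound is exact. We can also determine how many contacts are forced.

**Theorem 12.** *Let $M=\{1,\dots,n\}^k$ with $k\ge3$.*

*(i) If $\mathbf p$ is nearly diagonal, every box map onto $M$ has a region that touches at least $c_k\min(n^{k-2},\,n^{k-1}/d)$ others, where $c_k>0$ depends only on $k$.*

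*(ii) If $d\ge4$ and $\mathbf p$ is mappable, a box map in which each region touches at most $8n^{k-2}+2$ others can be learned from the $m$ observations of (2), with confidence $1-\delta$.*

*Proof.* (i) We use the following separator theorem (Djidjev, 2000; Aleksandrov et al., 2006). A planar graph with nonnegative vertex weights and costs has a vertex set of cost $O\big((\sum_v\mathrm{cost}(v)^2)^{1/2}\big)$ whose removal leaves no component with more than two thirds of the total weight.

Suppose that every room touches at most $\Delta$ others. By Lemma 10(i), at most $\Delta$ rooms line either side of a wall. Choose a nested box $Q$ with more than $h/2$ rooms whose blocks have at most $h/2$ each.

Weight each block by its number of rooms. Let its cost be the number of its rooms that touch other blocks of $Q$. Each cost is at most $4\Delta$, and the costs sum to at most $h$. The separator therefore has cost $O(\sqrt{\Delta h})$. Delete the rooms counted in that cost, together with the at most $2d\Delta$ rooms of $\partial Q$. No remaining component of the contact graph has more than $2h/3$ rooms.

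Now join each ordered pair of grid nodes by the path that corrects their coordinates in order. Each node is on at most $kn^{k+1}$ of these paths, and at least $h^2/3$ of the paths meet a deleted room. Thus

$$2d\Delta+O\big(\sqrt{\Delta n^k}\big)\ \ge\ \frac{n^{k-1}}{3k},$$

which gives the bound.

(ii) The function $v\mapsto(v_1+\dots+v_{k-1},\,v_k)$ maps $M$ onto a two-dimensional grid. It sends edges to edges, and its fibers have at most $n^{k-2}$ nodes. Fit the weave of that grid in the first two coordinates, giving the count $q(\kappa+1)-1$ to a block whose fiber has $q$ nodes.

Color the blocks like a checkerboard. Cut each into $q$ slices, at every $(\kappa+1)$-st inner point, along the third coordinate if it is black and the fourth if it is white. Label the slices by the nodes of the fiber.

Every slice touches every slice of each grid-neighboring block, so all edges of $M$ are realized. By Lemma 7 a slice touches at most $8n^{k-2}+2$ others.

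By Theorem 5 the block probabilities are Dirichlet with parameters $q(\kappa+1)$. The proportions within the blocks are independent Dirichlet vectors with all parameters $\kappa+1$, and are independent of the block probabilities. The slice probabilities are therefore Dirichlet with all parameters $\kappa+1$, and (3) applies. Rounding affects at most six sides of a slice, and so changes its probability by at most $\epsilon/2$. □

## 4. About the implementation

We report no experiments. This section supplies the time and precision bounds claimed in Theorem 8.

Steps that meet no point need not be performed one at a time. A range tree with fractional cascading, built once in time $O(m\log m)$, finds the first point met by a moving segment in time $O(\log m)$. The rooms incident to that point are found by binary search along the walls concerned.

Parent pointers are computed once per round, since the tree of $A$ only loses subtrees. By Lemma 3 a round takes time $O(h\log m)$, and the batch version takes $O(hm\log m)$. The incremental version makes $O(h)$ comparisons per observation, or a constant number on each of $h$ processors.

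Both versions use the observations only through comparisons and the final rounding. Truncate the random fractional parts to $O(\log(m/\delta))$ bits, and report failure if two different observations tie. With probability at least $1-\delta/4$, the untruncated algorithm reads at most $40m^2/\delta$ observations. For a suitable constant in the number of bits, a tie among that many has probability at most $\delta/4$. Together with Theorem 6, this gives confidence $1-\delta$.

## 5. Conclusions

Boxes suffice for equiprobable, topologically faithful maps onto two-dimensional grids, and the topology has no statistical cost: before rounding, the errors have exactly the law that sample quantiles have on a line. The single-stage treatment suggested by Laird and Gamble is thus possible in the plane.

In higher dimensions the obstacle is the choice of regions. For a nearly diagonal distribution, every box map decomposes into stages of two coordinates, and no algorithm can prevent distant labels from touching.

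Three questions remain. The incremental version reads a number of observations that grows as $\epsilon^{-4}$, and we do not know whether $\epsilon^{-2}$ is possible with $O(h)$ words. We do not know whether Theorem 12(i) is sharp when $d=3$. Finally, our impossibility results concern single boxes. Three-dimensional maps of bounded stretch may still exist if each region is allowed to be a union of a few boxes.

## References

Abrams, A., & Kenyon, R. (2017). Fixed-energy harmonic functions. *Discrete Analysis*. arXiv:1505.05785.

Ackerman, E., Barequet, G., & Pinter, R. (2006). On the number of rectangulations of a planar point set. *Journal of Combinatorial Theory A*, *113*, 1072–1091.

Alam, M.J., Biedl, T., Felsner, S., Kaufmann, M., Kobourov, S., & Ueckerdt, T. (2013). Computing cartograms with optimal complexity. *Discrete & Computational Geometry*, *50*, 784–810. (See Section 3.4 of arXiv:1201.0066.)

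Aleksandrov, L., Djidjev, H., Guo, H., & Maheshwari, A. (2006). Partitioning planar graphs with costs and weights. *ACM Journal of Experimental Algorithmics*, *11*.

Bonichon, N., Muller, T., & Tanasa, A. (2025). Higher dimensional floorplans and Baxter $d$-permutations. arXiv:2504.01116.

Campi, M., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, *19*, 1211–1230.

Djidjev, H. (2000). Partitioning planar graphs with vertex costs: Algorithms and applications. *Algorithmica*, *28*, 51–75.

Eppstein, D., Mumford, E., Speckmann, B., & Verbeek, K. (2012). Area-universal and constrained rectangular layouts. *SIAM Journal on Computing*, *41*, 537–564.

Evans, W., Felsner, S., Kaufmann, M., Kobourov, S., Mondal, D., Nishat, R., & Verbeek, K. (2018). Table cartogram. *Computational Geometry*, *68*, 174–185.

Felsner, S. (2014). Exploiting air-pressure to map floorplans on point sets. *Journal of Graph Algorithms and Applications*, *18*, 233–252.

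Hong, X., et al. (2000). Corner block list: An effective and efficient topological representation of non-slicing floorplan. *Proceedings of ICCAD* (pp. 8–12).

Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, *43*, 59–69.

Laird, P., & Gamble, E. (1991). A "PAC" algorithm for making feature maps. *Machine Learning*, *6*, 145–160.

Lemke, C., & Howson, J. (1964). Equilibrium points of bimatrix games. *Journal of SIAM*, *12*, 413–423.

Martinetz, T., & Schulten, K. (1994). Topology representing networks. *Neural Networks*, *7*, 507–522.

Tukey, J. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case. *Annals of Mathematical Statistics*, *18*, 529–539.

Tutte, W. (1970). Toward a theory of crossing numbers. *Journal of Combinatorial Theory*, *8*, 45–53.

Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. *Annals of Mathematical Statistics*, *14*, 45–55.

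Wimer, S., Koren, I., & Cederbaum, I. (1988). Floorplans, planar graphs, and layouts. *IEEE Transactions on Circuits and Systems*, *35*, 267–278.

## Appendix: Proving Lemma 10

Let $\Phi$ be the partitioned box. A room with sides $[a_i,b_i]$ meets the diagonal in the interval $[\max_i a_i,\ \min_i b_i]$. These intervals have positive length and disjoint interiors, and they cover the part of the diagonal in $\Phi$. A wall is the union of the upper facets of the rooms below it, and also of the lower facets of the rooms above it.

**Part (i).** Let $R$ line the wall $x_i=c$ from below, and let $(t,\dots,t)$ be interior to $R$. Replace the $i$-th coordinate of this point by $c$. The new point is interior to the upper facet of $R$ and lies on the lower facet of some room $U$, which therefore touches $R$. We have $a_i(U)=c$, and $a_j(U)\le t<c$ for $j\ne i$. So the interval of $U$ begins at $c$, and $U$ does not depend on $R$. The other side is symmetric.

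**No crossings.** Four different rooms cannot occupy the four quadrants around a generic point of $\{x_i=c,\ x_j=e\}$. The room with $x_i<c$ and $x_j>e$ would force $e<c$, and the opposite room would force $c<e$.

**From a long wall to a floorplan.** Call a wall *long* if it is a box that spans $\Phi$ in all but at most one of its $d-1$ directions. Suppose that all walls are boxes and that one is long. Then for some pair $i\ne j$, the following family $\mathcal W$ is nonempty: the walls perpendicular to direction $i$ or $j$ that span $\Phi$ in every direction outside $\{i,j\}$.

Let $W\in\mathcal W$ lie in $x_i=c$ and end at $x_j=e$ inside $\Phi$. At a generic point of this end, the two quadrants beyond $W$ belong to one room. Being a box, that room contains neither of the other two quadrants. The wall in $x_j=e$ therefore contains the whole end of $W$ and extends to both sides of it. It too belongs to $\mathcal W$.

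So $\mathcal W$ projects to a family of noncrossing segments in a rectangle, each ending on the boundary or in the interior of another. The faces have no reflex corners and are rectangles. They give the blocks required in (ii).

**The induction.** It remains to show that all walls are boxes and that, if there are at least two rooms, some wall is long. We use induction on the number of rooms, deleting a corner room as Bonichon, Muller and Tanasa (2025) do for higher-dimensional floorplans.

The room $B$ at the upper corner of $\Phi$ has the last interval on the diagonal. Let that interval begin at $c$. The preceding room has $b_l=c$ for some $l$, and only $B$ can have $a_l\ge c$. The wall $x_l=c$ is therefore exactly the lower facet of $B$, which is a box. Let $\beta$ be the projection of $B$ along direction $l$.

Extend the rooms below this wall through $B$. The result is a threaded partition $\Pi'$ with one room fewer, and every room of $\Pi'$ that meets the interior of $B$ projects into $\beta$.

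Walls of $\Pi'$ that miss the interior of $B$ are unchanged when $B$ is restored. Let $W'$, in $x_j=e$, be a wall that meets it; then $j\ne l$. We claim that $W'$ projects into $\beta$. Otherwise the box $W'$ would extend below $a_i(B)$ in some direction $i\notin\{j,l\}$. Four rooms of $\Pi'$ would then surround a generic point of $W'\cap B\cap\{x_i=a_i(B)\}$, which is a crossing. Restoring $B$ thus replaces $W'$ by the box $W'\cap\{x_l\le c\}$. Hence all walls are boxes.

If $\Pi'$ has one room, the lower facet of $B$ is long. Otherwise, by induction, $\Pi'$ has a family $\mathcal W$ as above, for some pair $i,j$. A member of $\mathcal W$ remains long if $l\in\{i,j\}$ or if it misses the interior of $B$.

In the remaining case, $l\notin\{i,j\}$ and all members of $\mathcal W$ project into $\beta$. Then $\beta$ spans every direction outside $\{i,j,l\}$. Some member of $\mathcal W$ bounds the block at the lower corner, and so reaches the lower side of $\Phi$ in direction $i$ or $j$. Since $B$ reaches the upper side, $\beta$ spans that direction too. The lower facet of $B$ is therefore long. □
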